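# Inverse source problem for time-fractional diffusion with final data measured away from the source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a source $R(t)f(x)$ in a time-fractional diffusion equation of order $0<\alpha<1$, with a smooth symmetric elliptic operator on a smooth bounded domain. The nonzero factor $R$ is known. The solution is observed at one time $T$, and only on an arbitrarily small open set where $f$ vanishes. We prove that these data determine $f$ if $R$ is of Gevrey order at most $2/\alpha-1$ near $T$. For every larger order, uniqueness fails on an interval for some strictly positive $R$. When $R$ is analytic near $T$, we find the optimal stability modulus. In that case $n$ grid sensors with Gaussian noise, in a region that is not dense, recover sources of Sobolev smoothness $\beta$ with minimax squared error of order $(\log\log n/\log n)^{2\beta}$.

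## 1. Introduction

We consider the time-fractional diffusion problem
$$
\begin{cases}\partial_t^\alpha u+\mathcal Lu=R(t)f(x), &(x,t)\in\Omega\times(0,T),\\ u(x,0)=0,&x\in\Omega,\end{cases}\tag{1.1}
$$
with homogeneous Dirichlet or Neumann boundary conditions. Here $0<\alpha<1$, and
$$\partial_t^\alpha u(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\tau)^{-\alpha}u'(\tau)\,d\tau$$
is the Caputo derivative. The domain $\Omega\subset\mathbb R^d$ is bounded, connected and smooth, and $\mathcal L=-\nabla\cdot(\mathbf a\nabla)$ with $\mathbf a$ smooth, symmetric and positive definite on $\overline\Omega$. All data are real.

Let $A$ be the corresponding self-adjoint operator in $L^2(\Omega)$, and let $\Pi_M$ be its spectral projection onto $[0,M^2]$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and set $\|f\|_\beta=\|(1+A)^{\beta/2}f\|$. The final state of the mild solution is (see [17])
$$u_T=Kf:=\int_0^TR(T-t)\,\mathcal E_A(t)f\,dt,\qquad \mathcal E_\lambda(t)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha),$$
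where $E_{\alpha,\alpha}$ is the Mittag-Leffler function. The inverse source problem asks for $f$, given $R$ and $u_T$.

Tuan and Nane [20] studied this problem on $(0,\pi)$ with Neumann conditions and a positive continuous $R$. From noisy values of $u_T$ at $n$ points spread over the whole interval, they obtained a mean squared error of order $n^{-2\beta/(2\beta+5)}$. Guerngar and Nane [7] extended their method to the spectral fractional Laplacian. Both works place sensors everywhere, including on the source. We ask what can be recovered when the sensors lie in a small open set $\omega\subset\Omega$ away from it.

Uniqueness from local data is known when the solution is recorded over a time interval; see Jiang et al. [10], Kian, Liu and Yamamoto [11], and Janno and Kian [8]. Cheng et al. [4] consider data that are sparse in space and time. For the heat equation, Li et al. [14] recover a source from final data on a small set, provided that the source is switched off before $T$. The exponential smoothing available in that setting is absent when $\alpha<1$. To our knowledge, uniqueness for (1.1) from one local snapshot has not been established.

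Some information on $f$ in $\omega$ is necessary. For positive continuous $R$, the eigenvalues of $K$ are comparable to those of $(1+A)^{-1}$, as in [20, Lemma 2.2]. Every function in $C_c^\infty(\Omega\setminus\overline\omega)$ is then a final state. We therefore fix a nonempty open set $\omega\subset\Omega$ and work in
$$X=\{f\in L^2(\Omega): f=0\text{ in }\omega\}.$$
By linearity, our uniqueness and stability results also compare any two sources that agree in $\omega$. For $s\ge1$, we use the following hypothesis on the time factor.

**(G$_s$)** $R\in L^1(0,T)$ is not the zero function, and on some interval $[T-2r,T]$ it is smooth with $|R^{(j)}|\le C^{j+1}(j!)^s$ for all $j\ge0$.

No sign condition is imposed, and $R$ is arbitrary before $T-2r$. Condition (G$_1$) means analyticity near $T$. It covers sources that are steady or switched off at the end of the experiment.

For the discrete model, fix a closed cube $Q\subset\omega$ and divide it into $n$ congruent cubes with centres $x_1,\dots,x_n$. Following [20], the measurements are
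$$\widetilde u_T(x_k)=u_T(x_k)+\sigma_k\epsilon_k,\qquad 0\le\sigma_k\le V,\tag{1.2}$$
with independent standard normal $\epsilon_k$. Put $\ell(x)=\log\log x/\log x$. We prove three theorems.

**Theorem 1.1.**

(a) *Assume (G$_s$) with $1\le s\le2/\alpha-1$. If $f\in X$ and $Kf=0$ in $\omega$, then $f=0$.*

(b) *Let $s>2/\alpha-1$ and $T>0$, and let $A$ be the Neumann realization of $-d^2/dx^2$ on $(0,\pi)$. There is a strictly positive $R$, of Gevrey order $s$ on all of $[0,T]$, such that $K=(A+c)^{-1}$ for some $c>0$. If $\omega$ is not dense, infinitely many linearly independent $f\in X$ then satisfy $Kf=0$ in $\omega$.*

**Theorem 1.2.** *Assume (G$_1$). There is $C=C(\alpha,T,R,A,\omega)$ such that*
$$\|\Pi_Mf\|\le M^{CM}\|Kf\|_{L^2(\omega)}+e^{-M}\|f\|\qquad\text{for all }f\in X,\ M\ge2.\tag{1.3}$$
*If $\omega$ is not dense in $\Omega$, then for every $\beta>0$, as $\delta\to0$,*
$$\sup\big\{\|f\|:\ f\in X,\ \|f\|_\beta\le1,\ \|Kf\|_{L^2(\omega)}\le\delta\big\}\asymp\ell(1/\delta)^\beta.\tag{1.4}$$

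**Theorem 1.3.** *Assume (G$_1$), and define*
$$\widetilde f_n=\operatorname*{argmin}_{g\in X}\Big\{\frac1n\sum_{k=1}^n|Kg(x_k)-\widetilde u_T(x_k)|^2+n^{-1/4}\|g\|^2\Big\}.$$
*Let $\beta,E>0$. For large $n$ and all $f\in X$ with $\|f\|_\beta\le E$,*
$$\mathbb E\|\widetilde f_n-f\|^2\le CE^2\ell(n)^{2\beta}+CV^2n^{-1/2}.$$
*If $\omega$ is not dense and $\sigma_k=V>0$ for all $k$, then for large $n$ every estimator has maximal risk at least $cE^2\ell(n)^{2\beta}$ over this class.*

The estimator uses none of $\beta$, $E$, $V$. We do not obtain a stability rate for $1<s\le2/\alpha-1$.

**Remark 1.1.** The choice $R(t)=t^{-\alpha}/\Gamma(1-\alpha)$ gives $K=E_{\alpha,1}(-T^\alpha A)$, so the backward problem is included. In particular, a solution of the source-free equation that vanishes in $\omega$ at times $0$ and $T$ is zero. This is an analogue of the antilocality of fractional powers of elliptic operators [6, 18]. Also, Theorem 1.1(a) applies to a difference of time factors. Thus, for a known nonzero $f\in X$, the snapshot determines $R$ on all of $(0,T)$ within the stated class.

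**Remark 1.2.** Memory improves the stability. For $\alpha=1$, $R\equiv1$ and $\omega$ not dense, the left side of (1.4) is at least $c(\log(1/\delta))^{-\beta/2}$.

**Remark 1.3.** Under (G$_1$), if $0\ne f\in X$, then
$$\alpha=\limsup_{j\to\infty}\frac{\log\|\mathcal L^ju_T\|_{L^2(\omega)}}{j\log j}.$$
The same data therefore determine the order, without knowledge of $f$ or $R$.

The theorems and the last two remarks are proved in Section 2. In $\omega$, the snapshot gives the time derivatives of orders $0,\alpha,2\alpha,\dots$ at $T$. We show that their generating series is a Poisson integral of the whole past (Lemma 2.5). A doubling estimate for the resolvent (Lemma 2.7) then gives the sharp modulus.

Several ingredients are classical. Loop integrals and Taylor series for fractional derivatives appear in Osler [16], and the kernel in Lemma 2.5 is Lamperti's density [12]. The proof of Theorem 1.1(a) follows the pattern of Carlson's theorem [2]. Part (b) uses a multiplier vanishing on the spectrum, as in the moment method of Fattorini and Russell [5]. Rates involving $\log\log n/\log n$ are also known in the deconvolution of compactly supported densities [15].

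## 2. Proof of main results

Constants $C,c>0$ may depend on $\alpha,T,R,A,\omega$, and on $s,\beta,Q$ where these occur. We extend $R$ by zero. After a translation of time we may assume $0\in\operatorname{supp}R$. After decreasing $r$, we may assume $r\le1$ and $2r<T$.

A hat denotes the Laplace transform. Let $\mathcal C$ be the boundary of $\{|q|>1,\ |\arg q|<3\pi/4\}$, oriented upwards. We use the standard formulas
$$\widehat{\mathcal E}_\lambda(q)=\frac1{q^\alpha+\lambda},\qquad \mathcal E_\lambda(t)=\frac1{2\pi i}\int_{\mathcal C}\frac{e^{qt}\,dq}{q^\alpha+\lambda},\qquad|\mathcal E_\lambda(t)|\le C|t|^{\alpha-1}.\tag{2.1}$$
The last two hold for $|\arg t|\le\pi/8$, uniformly in $\lambda\ge0$. The first lemma collects three known results.

**Lemma 2.1.**

(i) (Spectral inequality [3, 9, 13].) *For a nonempty open set $U\subset\Omega$ and $M\ge1$, we have $\|\Pi_Mg\|\le e^{C(U)M}\|\Pi_Mg\|_{L^2(U)}$. Consequently, with $C_0=C_0(U)$,*
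$$\|g\|\le e^{C_0M}\big(\|g\|_{L^2(U)}+\|g-\Pi_Mg\|\big).\tag{2.2}$$

(ii) (Finite propagation speed.) *The support of $\cos(t\sqrt A)g$ lies within distance $C|t|$ of the support of $g$.*

(iii) (Ahlfors–Heins [1], [2, Chapter 7].) *Let $F\not\equiv0$ be bounded and holomorphic in $\operatorname{Re}z>0$. There is $t_0\in[0,\infty)$ such that $t^{-1}\log|F(te^{i\vartheta})|\to-t_0\cos\vartheta$ as $t\to\infty$, for almost every $\vartheta\in(-\pi/2,\pi/2)$. For $F=\widehat R$, one has $t_0=\min\operatorname{supp}R=0$.*

Next we record an integral form of the two-constants theorem.

**Lemma 2.2.** *Let $\mathcal O$ be a domain in the Riemann sphere whose complement has an interior point. Let $I\subset\mathcal O$ be a compact interval of positive length, and let $Z\subset\mathcal O$ be compact. There is $C=C(\mathcal O,I,Z)$ such that every holomorphic $F$ with $|F|\le1$ in $\mathcal O$ satisfies*
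$$\frac1{|I|}\int_I\log|F|\ge C\log\max_Z|F|.$$
*In particular, $\max_Z|F|\le(\max_I|F|)^{1/C}$.*

*Proof.* For $F\not\equiv0$, the Riesz decomposition writes $-\log|F|$ as a nonnegative harmonic function plus a sum of Green functions. It suffices to show $\int_Ih\le C\inf_Zh$ for each summand $h$.

Fix a domain $\mathcal O_1\Subset\mathcal O$ containing $I\cup Z$. If $h$ has no pole in $\mathcal O_1$, use Harnack's inequality. For Green functions with pole in $\mathcal O_1$, we have $\int_Ih\le C$ and $\inf_Zh\ge c$, uniformly in the pole. ∎

**Lemma 2.3.** *Assume (G$_s$). Let $v$ be holomorphic in $\{|\arg t|<\pi/8,\ 0<|t|<2T\}$, with $|v(t)|\le B|t|^{\alpha-1}$ there. Then $|(R*v)^{(j)}|\le BC^{j+1}(j!)^s$ on $[T-r,T]$.*

*Proof.* With $t_1=T-2r$,
$$(R*v)^{(j)}(t)=\int_0^{t_1}R(\tau)v^{(j)}(t-\tau)\,d\tau+\sum_{l<j}R^{(l)}(t_1)v^{(j-1-l)}(t-t_1)+\int_0^{t-t_1}v(\tau)R^{(j)}(t-\tau)\,d\tau.$$
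Cauchy's estimates give $|v^{(l)}|\le BC^{l+1}l!$ on $[r,T]$, and the claim follows. ∎

Let $\mathcal Y$ be the space of real smooth functions on $\mathbb R$ that vanish for $t\le0$ and whose derivatives of every order grow at most polynomially. For $y\in\mathcal Y$, the Riemann–Liouville derivative
$$D^zy(t)=\frac1{\Gamma(j-z)}\int_0^\infty\tau^{j-z-1}y^{(j)}(t-\tau)\,d\tau\qquad(j\in\mathbb N_0,\ j>\operatorname{Re}z)$$
is entire in $z$, and $D^zD^{z'}=D^{z+z'}$. Put $\Psi(z)=D^zy(T)/\Gamma(1+z)$. Then
$$\Psi(z)=-\frac{\sin\pi z}{\pi}\int_0^T\tau^{-z-1}y(T-\tau)\,d\tau\qquad(\operatorname{Re}z<0).\tag{2.3}$$

**Lemma 2.4.** *Assume (G$_s$). For $f\in X$ and real $\eta\in C_c^\infty(\omega)$, put $v_\eta(t)=\langle\mathcal E_A(t)f,\eta\rangle$ for $t>0$, extended by zero, and $y=R*v_\eta$. Then $y\in\mathcal Y$ and*
$$a_j:=\langle Kf,A^j\eta\rangle=(-1)^jD^{j\alpha}y(T),\qquad j\ge0.\tag{2.4}$$
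*For $x=\operatorname{Re}z\ge0$,*
$$|\Psi(z)|\le C^{x+1}(1+x)^{(s-1)x}e^{\pi|\operatorname{Im}z|}\|f\|\|\eta\|.\tag{2.5}$$
*If $s=1$, then*
$$\|\mathcal L^jKf\|_{L^2(\omega)}\le C^{j+1}\Gamma(1+j\alpha)\|f\|,\qquad\|Kf\|_{C^1(Q)}\le C\sum_{j=0}^d\|\mathcal L^jKf\|_{L^2(\omega)}.\tag{2.6}$$

*Proof.* By (2.1), $q^\alpha\widehat v_\eta+\widehat v_{A\eta}=\langle f,\eta\rangle=0$. Since $A\eta\in C_c^\infty(\omega)$, we may iterate to obtain $v_\eta=(-1)^jD^{-j\alpha}v_{A^j\eta}$ for every $j$. Hence $v_\eta$ and $y$ belong to $\mathcal Y$. Convolution with $R$ gives (2.4).

Normalize $\|f\|=\|\eta\|=1$. Let $j=\lfloor x\rfloor+2$ and $c_l=(-1)^ly^{(l)}(T)/l!$. The analytic continuation of the integral in (2.3) is
$$\int_r^T\tau^{-z-1}y(T-\tau)\,d\tau+\int_0^r\tau^{-z-1}\Big(y(T-\tau)-\sum_{l<j}c_l\tau^l\Big)d\tau+\sum_{l<j}\frac{c_lr^{l-z}}{l-z}.$$
We have $\|y\|_{L^1(0,T)}\le C$. By Lemma 2.3, $|c_l|\le C^{l+1}(l!)^{s-1}$, and the bracket is at most $C^{j+1}(j!)^{s-1}\tau^j$ in modulus. Now (2.5) follows from
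$$|\sin\pi z|\le\min(1,\pi|z-l|)\,e^{\pi|\operatorname{Im}z|}.$$
The first bound in (2.6) follows from (2.4) and (2.5) by duality. The second is interior elliptic regularity combined with Sobolev embedding. ∎

The next lemma replaces Taylor's formula. Set $\theta=\pi(1-\alpha)$, and for $y\in\mathcal Y$ define
$$H(\zeta)=\sum_{j\ge0}\frac{D^{j\alpha}y(T)}{\Gamma(1+j\alpha)}(-\zeta)^j,\qquad S(w)=\int_0^T\frac{\tau^{\alpha-1}y(T-\tau)}{\tau^\alpha-w}\,d\tau.$$
The function $S$ is holomorphic off $[0,T^\alpha]$ and vanishes at infinity.

**Lemma 2.5.** *Let $0<\rho<T$, and suppose that $y|_{[T-\rho,T]}$ extends holomorphically to $|t-T|<2\rho$. Let $\mathcal C_\rho$ run from $-T$ to $-\rho$ below the negative axis, counterclockwise around $|z|=\rho$, and back to $-T$ above the axis. Using the extension on the circle, we have*
$$H(\zeta)=\frac1{2\pi i}\int_{\mathcal C_\rho}\frac{z^{\alpha-1}y(T+z)}{z^\alpha+\zeta}\,dz,\qquad|\zeta|<\rho^\alpha.\tag{2.7}$$
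*The function $H$ continues holomorphically to $\{|\arg\zeta|<\theta/2\}\cup\{T^\alpha<|\zeta|\le\infty\}$ by*
$$H(\zeta)=\frac{S(\zeta e^{i\theta})-S(\zeta e^{-i\theta})}{2\pi i}.\tag{2.8}$$
*Moreover,*
$$|\operatorname{Im}S(w)|\le\pi\sup_{\zeta>0}|H(\zeta)|\qquad\text{for }\theta<\arg w<2\pi-\theta.\tag{2.9}$$

*Proof.* We have $\Psi(\xi)=(2\pi i)^{-1}\int_{\mathcal C_\rho}z^{-\xi-1}y(T+z)\,dz$. Indeed, both sides are entire, and for $\operatorname{Re}\xi<0$ shrinking the circle gives (2.3). Summing a geometric series yields (2.7).

For $0<\zeta<\rho^\alpha$, the function $z^\alpha+\zeta$ has no zero with $|\arg z|\le\pi$, because $\alpha<1$. Shrinking the circle in (2.7) therefore gives (2.8) for these $\zeta$. The right side of (2.8) provides the continuation.

The substitution $\xi=\tau^\alpha$ shows that $\operatorname{Im}S$ is, in each half-plane, a multiple of the Poisson integral of a bounded function. It is thus bounded and harmonic in the sector in (2.9). Its values on the two boundary rays are $\pm\pi H$, and the maximum principle gives (2.9). ∎

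We need a quantitative version in which only a smoothed copy of $y$ is assumed to be bounded.

**Lemma 2.6.** *Fix $0<\rho<\min(1,T)$. There are constants $C,C_1$, depending only on $\alpha,T,\rho$, with the following property. Let $m\ge1$ be an integer, $N\ge C_1m$, and $y=(1+N^{-1}d/dt)^m\widetilde y$, where $\widetilde y\in\mathcal Y$ satisfies*
$$|\widetilde y(t)|\le Be^t\quad(t\ge0),\qquad|\widetilde y^{(j)}|\le Bj!(4\rho)^{-j}\ \text{ on }[T-\rho,T]\quad(j\ge0).\tag{2.10}$$
*If $|D^{j\alpha}y(T)|\le e^{-C_1N}B$ for $0\le j\le C_1N$, then*
$$|\widehat y(q)|\le C2^mBe^{-TN/2}\qquad\text{for }N/2\le q\le N.\tag{2.11}$$

*Proof.* Put $B_1=2^mB$, and take $C_1\ge4/\rho$. The constants $C,c$ below do not change when $C_1$ is increased.

*Step 1: bounds in terms of $B_1$.* Expanding the differential operator and using $(j+l)!\le2^{j+l}j!\,l!$, we obtain $|y^{(j)}|\le B_1j!(2\rho)^{-j}$ on $[T-\rho,T]$. So Lemma 2.5 applies, and the extension of $y$ is bounded by $2B_1$ for $|t-T|\le\rho$.

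We also have $|\widetilde y^{(j)}|\le BN^j$ on $[T-\rho,T]$ for $j\le m$. This controls the boundary terms when we integrate by parts, and gives
$$\Big|\int_0^{T-\rho}y\varphi\,dt\Big|\le CB_1\max_{j\le m}N^{-j}\|\varphi^{(j)}\|_\infty,\qquad\Big|\int_T^\infty ye^{-qt}dt\Big|\le CB_1e^{-qT}\quad(2\le q\le N).\tag{2.12}$$

Suppose that $w$ stays at a fixed positive distance from $[\rho^\alpha,T^\alpha]$. Then $\varphi(t)=(T-t)^{\alpha-1}/((T-t)^\alpha-w)$ is holomorphic and uniformly bounded in a fixed neighbourhood of $[0,T-\rho]$. For large $C_1$, Cauchy's estimates bound the maximum in (2.12) by $C$. Estimating the part $0<\tau<\rho$ of $S$, and the circle in (2.7), directly, we find:

- $|S|\le CB_1$ at any fixed positive distance from $[0,T^\alpha]$;
- $|S(w)|\le CB_1(1+|\log|w||)$ on the rays $\arg w=\pm\alpha\pi/2$;
- $|H|\le CB_1$ for $|\zeta|\le\rho^\alpha/2$.

Only finitely many fixed distances will be used. In particular, by (2.8), $|H|\le CB_1$ in the domain
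$$\mathcal O=\{|\zeta|<\rho^\alpha/2\}\cup\{|\arg\zeta|<\theta/2\}\cup\{2T^\alpha<|\zeta|\le\infty\}.$$

*Step 2: propagation of smallness.* The hypothesis controls the Taylor coefficients of $H$ up to order $C_1N$, and Cauchy's estimates control the others. Hence $|H|\le CB_12^{-C_1N}$ for $|\zeta|\le\rho^\alpha/4$. Lemma 2.2, with $Z=[0,\infty]$, gives
$$\sup_{\zeta>0}|H(\zeta)|\le CB_1e^{-cC_1N}.$$
By (2.9) and the gradient estimate for harmonic functions, $|S'|$ obeys a bound of the same form on $[-2,-1]$.

Apply Lemma 2.2 to $w^2S'(w)$ in $\{\operatorname{dist}(w,[0,T^\alpha])>1/2\}\cup\{\infty\}$, and then integrate $S'$ from infinity. With $T_1=(T^\alpha+1)^{1/\alpha}$, we get
$$|S(w)|\le CB_1e^{-cC_1N}\le CB_1e^{-T_1N}\qquad(|w|\ge T_1^\alpha),$$
provided that $C_1$ is large enough.

*Step 3: the Laplace transform.* Integrate around the half-disc $\{\operatorname{Re}z>0,\ |z|<T_1\}$. The residue theorem and Fubini's theorem give
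$$\int_0^Te^{q\tau}y(T-\tau)\,d\tau=-\frac{\alpha}{2\pi i}\oint e^{qz}S(z^\alpha)\,dz.$$
For $0<q\le N$, the diameter contributes at most $CB_1$ by Step 1, and the arc contributes at most $CB_1$ by Step 2. Thus $|\int_0^Tye^{-qt}dt|\le CB_1e^{-qT}$. Together with (2.12), this proves (2.11). ∎

We now show that the local resolvent of a source with appreciable mass below frequency $M$ grows at most like a polynomial of degree $O(M)$. Fix a ball $\omega_1\Subset\omega$, and put $\varepsilon_0=\sin(\alpha\pi/8)$.

**Lemma 2.7.** *Let $M\ge2$, $\|f\|=1$, $\|\Pi_Mf\|\ge e^{-M}$ and $1\le\lambda_0\le M^2$. Set*
$$W(\lambda)=(\lambda+A)^{-1}f,\qquad b=\max_{|\lambda-\lambda_0|\le\varepsilon_0\lambda_0}\|W(\lambda)\|_{L^2(\omega_1)}.$$
*Then $b\ge M^{-CM}$, and there is a positive integer $k\le CM$ such that*
$$\|W(\lambda)\|_{L^2(\omega_1)}\le e^{CM}b\,(1+|\lambda|/\lambda_0)^k\qquad(|\lambda|\ge1,\ |\arg\lambda|\le3\pi/4).$$
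*The constant $C$ is independent of $f$, $M$ and $\lambda_0$.*

*Proof.* Let $g_j=(\lambda_0+A)^{-j}f$. Then
$$\|g_k\|\ge e^{-M}(2M^2)^{-k},\qquad\|g_k-\Pi_{2M}g_k\|\le(4M^2)^{-k}\le e^M2^{-k}\|g_k\|.$$
Apply (2.2) with $U=\omega_1$ at frequency $2M$. Let $k$ be the least integer with $2^k\ge2e^{(2C_0+1)M}$. The last term can then be absorbed, so
$$\|g_k\|\le2e^{2C_0M}\|g_k\|_{L^2(\omega_1)}.$$
Cauchy's estimates at $\lambda_0$ give $\|g_j\|_{L^2(\omega_1)}\le b(\varepsilon_0\lambda_0)^{1-j}$ for $j\ge1$. Taking $j=k$ proves $b\ge M^{-CM}$. For the second claim, insert these bounds into
$$W(\lambda)=\sum_{j=1}^k(\lambda_0-\lambda)^{j-1}g_j+(\lambda_0-\lambda)^k(\lambda+A)^{-1}g_k,$$
and use $\|(\lambda+A)^{-1}\|\le\sqrt2$ and $\lambda_0\le e^{2M}$. ∎

The last lemma supplies the sources for the lower bounds.

**Lemma 2.8.** *Assume (G$_1$), let $\beta>0$, and suppose that $\omega$ is not dense. For small $\delta>0$ there is $f_\delta\in X$ with*
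$$\|f_\delta\|_\beta=1,\qquad\|f_\delta\|\ge c\,\ell(1/\delta)^\beta,\qquad\sum_{j=0}^d\|\mathcal L^jKf_\delta\|_{L^2(\omega)}\le\delta.$$

*Proof.* Fix $0\ne g_0\in C_c^\infty(\Omega\setminus\overline\omega)$. Choose $t_*>0$ so that $\cos(t\sqrt A)g_0$ vanishes in $\omega$ for $|t|\le t_*$. The function
$$\psi_k(\xi)=\Big(\frac{\sin(t_*\xi/4k)}{t_*\xi/4k}\Big)^{4k}$$
is the Fourier transform of a symmetric probability measure on $[-t_*,t_*]$. Hence $g=\psi_k(\sqrt A)g_0$ and $h=A^kg$ belong to $X$.

Since $\psi_k\to1$ boundedly, $\|g\|\ge\|g_0\|/2$ for large $k$. By (2.2) with $U=\omega$ and $M=k$, we have $\|g\|\le e^{C_0k}k^{-2k}\|h\|$. Therefore
$$\|A^kh\|\le(4k/t_*)^{4k}\|g_0\|\le(Ck)^{2k}\|h\|.$$
Interpolation gives $\|h\|_\beta\le Ck^\beta\|h\|$ when $2k\ge\beta$. Next, $Kh=A^kKg$, so (2.6) applied to $g$ yields, for large $k$,
$$\sum_{j=0}^d\|\mathcal L^jKh\|_{L^2(\omega)}\le C^k(k+d)!\,\|g\|\le k^{-k/2}\|h\|.$$
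Take $k=\lceil3/\ell(1/\delta)\rceil$ and $f_\delta=h/\|h\|_\beta$. ∎

With these lemmas in hand, we turn to the theorems.

**Proof of Theorem 1.1(a).** We may take $s=1+\gamma$, where $\gamma=2/\alpha-2>0$. Fix a real $\eta\in C_c^\infty(\omega)$, and let $y,\Psi$ be as in Lemma 2.4. By (2.4), $\Psi(j\alpha)=0$ for all $j\ge0$. So $G(z)=\Psi(z)/\sin(\pi z/\alpha)$ is holomorphic near the closed right half-plane.

Estimate (2.5), together with the maximum principle in small discs around the points $j\alpha$, gives
$$|G(z)|\le C_2^{x+1}(1+x)^{\gamma x}e^{-\gamma\pi|\operatorname{Im}z|/2},\qquad x=\operatorname{Re}z\ge0.$$
Thus $F(z)=C_2^{-z}(1+z)^{-\gamma z}G(z)$ satisfies
$$|F(z)|\le C_2\Big(\frac{1+x}{|1+z|}\Big)^{\gamma x}\le C_2,\qquad\limsup_{t\to\infty}\frac{\log|F(te^{i\vartheta})|}{t\cos\vartheta}\le\gamma\log\cos\vartheta.$$
The last expression tends to $-\infty$ as $\vartheta\to\pi/2$. Lemma 2.1(iii) forces $F\equiv0$. By (2.3) and uniqueness of the Mellin transform, $R*v_\eta=0$ on $[0,T]$.

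Titchmarsh's convolution theorem and $0\in\operatorname{supp}R$ give $v_\eta=0$ on $(0,T)$, and hence on $(0,\infty)$ by analyticity. So the meromorphic function $\lambda\mapsto\langle(\lambda+A)^{-1}f,\eta\rangle$ vanishes identically. Its residues show that $\langle\Pi_Mf,\eta\rangle=0$ for all $M$. Since $\eta$ is arbitrary, Lemma 2.1(i) gives $f=0$. ∎

**Proof of Theorem 1.1(b).** We may assume $s<2/\alpha$. Then $\varrho=1/(s\alpha)$ satisfies $1/2<\varrho<1/(2-\alpha)$. Choose $0<\phi<\alpha\pi/2$ with $\varrho(\pi-\phi)<\pi/2$. For a large parameter $\Lambda$, put
$$\Sigma=\{z:|\arg(\Lambda-z)|<\pi-\phi\},\qquad\chi(z)=\sqrt z\,\sinh(\pi\sqrt z)\,e^{-(\Lambda-z)^\varrho}.$$
The function $\chi$ is holomorphic in $\Sigma$ and vanishes at $-p^2$ for $p=0,1,2,\dots$. With constants independent of $\Lambda$,
$$|\chi(z)|\le Ce^{C\Lambda^\varrho-c|z|^\varrho}\quad(z\in\overline\Sigma),\qquad|\chi(q^\alpha)|^{-1}\le Ce^{\Lambda^\varrho+|q|^{1/s}}\quad(q\in\mathcal C).\tag{2.13}$$
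For large $\Lambda$, the points $q^\alpha$ with $q\in\mathcal C$ lie in $\Sigma$, at distance at least $1$ from $\partial\Sigma$. Cauchy's formula for $\chi(z)/(z+p^2)$ gives
$$\frac1{q^\alpha+p^2}=\frac1{2\pi i}\int_{\partial\Sigma}\frac{\chi(z)}{\chi(q^\alpha)(z-q^\alpha)}\,\frac{dz}{z+p^2}.\tag{2.14}$$

Write $\kappa_p[h]=\int_0^\infty\mathcal E_{p^2}(\tau)h(\tau)\,d\tau$. Let $\mathcal B$ be the Banach space of real functions on $(0,\infty)$ that vanish on $(0,T/4)$, with norm $\|h\|_{\mathcal B}=\|e^{2\tau}h\|_\infty$. For $h\in\mathcal B$ and $q\in\mathcal C$, we have $|\widehat h(-q)|\le Ce^{-c|q|}\|h\|_{\mathcal B}$. Define
$$\mathcal Th(\tau)=\operatorname{Re}\frac1{(2\pi i)^2}\int_{\partial\Sigma}\int_{\mathcal C}e^{-\tau z^{1/\alpha}}\frac{\chi(z)\,\widehat h(-q)}{\chi(q^\alpha)(z-q^\alpha)}\,dq\,dz,\qquad\tau\ge0.$$
On $\partial\Sigma$ we have $\operatorname{Re}z^{1/\alpha}\ge c\Lambda^{1/\alpha}$. Since $s>1$, (2.13) gives absolute convergence and
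$$|(\mathcal Th)^{(j)}(\tau)|\le C^{j+1}(j!)^s\,e^{C\Lambda^\varrho-c\tau\Lambda^{1/\alpha}}\|h\|_{\mathcal B}.\tag{2.15}$$
Here we used $\int_0^\infty x^{j/\alpha}e^{-cx^\varrho}dx\le C^{j+1}(j!)^s$. By (2.1),
$$\kappa_p\big[e^{-\tau z^{1/\alpha}}\big]=\frac1{z+p^2},\qquad\kappa_p[h]=\frac1{2\pi i}\int_{\mathcal C}\frac{\widehat h(-q)}{q^\alpha+p^2}\,dq.$$
Hence (2.14) gives $\kappa_p[\mathcal Th]=\kappa_p[h]$ for every $p$.

Choose a cutoff $0\le\psi\le1$ of Gevrey order $s$, equal to $1$ on $[0,T/4]$ and to $0$ on $[T/2,\infty)$. Since $\varrho<1/\alpha$, (2.15) allows us to fix $\Lambda$ so that $\mathcal U=(1-\psi)\mathcal T$ has norm at most $1/2$ on $\mathcal B$. For $\nu\ge2$, set
$$h_0=e^{-\nu\tau}\mathbf 1_{\{\tau>T\}},\qquad h=(I-\mathcal U)^{-1}h_0,\qquad h_1=\psi\,\mathcal Th.$$
Then $\kappa_p[h_1]=\kappa_p[h-\mathcal Uh]=\kappa_p[h_0]$. The function $h_1$ is of Gevrey order $s$ and is supported in $[0,T/2]$. It satisfies $|h_1|\le Ce^{-\nu T}$, with $C$ independent of $\nu$. Consequently
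$$R(T-\tau)=e^{-\nu\tau}+h_1(\tau),\qquad0\le\tau\le T,$$
is strictly positive for large $\nu$.

For this $R$, the eigenvalue of $K$ on $\cos px$ is
$$\kappa_p[e^{-\nu\tau}-h_0+h_1]=(\nu^\alpha+p^2)^{-1}.$$
Thus $K=(A+\nu^\alpha)^{-1}$. For every $g\in C_c^\infty(\Omega\setminus\overline\omega)$, the source $f=(A+\nu^\alpha)g$ lies in $X$, and $Kf=g$ vanishes in $\omega$. ∎

**Proof of Theorem 1.2.** For (1.3), it suffices to show that
$$\delta:=\|Kf\|_{L^2(\omega)}\ge M^{-CM}\quad\text{whenever}\quad f\in X,\ \|f\|=1,\ \|\Pi_Mf\|\ge e^{-M}.$$
The hypothesis persists when $M$ increases, so we may assume that $M$ exceeds any fixed constant. Put $N=LM$, where the constant $L\ge1$ will be chosen below, and assume $M\ge L$. In Steps 1 and 2, the constants are independent of $L$.

*Step 1: smoothing.* Apply Lemma 2.7 with $\lambda_0=N^\alpha$. Let
$$Z=\{z:\operatorname{Re}z>0,\ |z^\alpha-1|\le\varepsilon_0\},$$
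a compact neighbourhood of $1$ in the right half-plane. Choose a real $\eta\in C_c^\infty(\omega_1)$ with $\|\eta\|=1$ such that $v=v_\eta$ satisfies $\max_{z\in Z}|\widehat v(Nz)|\ge b/2$. This is possible because $\widehat v(q)=\langle W(q^\alpha),\eta\rangle$. Lemma 2.7 also gives
$$|\widehat v(q)|\le e^{CM}b\,(1+|q|/N)^k\qquad(|q|\ge1,\ |\arg q|\le3\pi/4).\tag{2.16}$$

Let $m=k+2$, and let $\widetilde v$ be the convolution of $v$ with $N^mt^{m-1}e^{-Nt}/(m-1)!$. Its Laplace transform is $(1+q/N)^{-m}\widehat v(q)$. In the region of (2.16) we have $|1+q/N|\ge(1+|q|/N)/3$, so this transform is at most $e^{CM}b(1+|q|/N)^{-2}$ there.

Laplace inversion along $\mathcal C$, together with $N\le M^2$, shows that $\widetilde v$ is holomorphic in $|\arg t|<\pi/8$ with $|\widetilde v(t)|\le e^{CM}b\,e^{|t|}$. By Lemma 2.3, $\widetilde y=R*\widetilde v$ satisfies (2.10) with a fixed $\rho$ and with $B=e^{CM}b$. Moreover, $y=R*v=(1+N^{-1}d/dt)^m\widetilde y$.

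*Step 2: a lower bound for $\widehat y$.* Fix a domain $\mathcal O\Subset\{\operatorname{Re}z>0\}$ containing $Z\cup[1/2,1]$. For large $M$, the functions
$$F_1(z)=\frac{\widehat v(Nz)}{e^{CM}b},\qquad F_2(z)=\frac{\widehat R(Nz)}{\|R\|_{L^1}}$$
are bounded by $1$ in $\mathcal O$, the first by (2.16). We have $\max_Z|F_1|\ge e^{-CM}/2$. By Lemma 2.1(iii), $\max_Z|F_2|\ge e^{-o(N)}$, where the $o(N)$ depends only on $R$ and $\alpha$.

Apply Lemma 2.2 to both functions with $I=[1/2,1]$, and add the two inequalities. Since $\widehat y=\widehat R\,\widehat v$, we obtain
$$\max_{N/2\le q\le N}|\widehat y(q)|\ge b\,e^{-CM-o(N)}.\tag{2.17}$$

*Step 3: some $a_j$ is large.* The right side of (2.11) is at most $b\,e^{CM-TN/2}$. Fix $L$ so large that $N\ge C_1m$ and that this bound contradicts (2.17) for large $M$. The smallness hypothesis of Lemma 2.6 must then fail. By (2.4) and Lemma 2.7,
$$|a_j|>e^{-C_1N}B\ge M^{-CM}\quad\text{for some }j\le C_1LM.$$
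For this $j$ we also have $(2j)!\le M^{CM}$. Hence, for some constant $C_3\ge C_1L$,
$$|a_j|/(2j)!\ge M^{-C_3M}.\tag{2.18}$$

*Step 4: comparison with the data.* By Lemma 2.1(ii), there is a fixed $t_*\in(0,1]$ such that $\cos(t\sqrt A)\eta\in C_c^\infty(\omega)$ for $|t|\le t_*$. On this interval, the even smooth function $\varphi(t)=\langle Kf,\cos(t\sqrt A)\eta\rangle$ satisfies
$$|\varphi|\le\delta,\qquad\varphi^{(2l)}(0)=(-1)^la_l,\qquad|\varphi^{(2l)}|\le C^{l+1}l!,$$
where the last bound comes from (2.6).

Let $J=\lceil(C_3+2)M\rceil>j$. The Taylor polynomial $\sum_{l<J}(-1)^la_lt^{2l}/(2l)!$ is bounded on $[-t_*,t_*]$ by $\delta+C^{J+1}J^{-J}$. The coefficients of a polynomial of degree less than $2J$ are at most $C^J$ times its maximum on this interval. With (2.18), this gives, for large $M$,
$$M^{-C_3M}\le C^J(\delta+J^{-J})\le M^M\big(\delta+M^{-(C_3+2)M}\big).$$
Thus $\delta\ge M^{-CM}$, which proves (1.3).

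Finally, if $\|f\|_\beta\le1$ and $\|Kf\|_{L^2(\omega)}\le\delta$, then (1.3) gives
$$\|f\|\le M^{CM}\delta+e^{-M}+M^{-\beta}.$$
Take $M=c/\ell(1/\delta)$, with $c$ so small that $M^{CM}\le\delta^{-1/2}$. This proves the upper bound in (1.4). The lower bound is Lemma 2.8. ∎

**Proof of Theorem 1.3.** Give $\mathbb R^n$ the norm $|z|_n^2=n^{-1}\sum z_k^2$. Let $K_n:X\to\mathbb R^n$ be the map $g\mapsto(Kg(x_k))_k$, and put $\mu=n^{-1/4}$. By (2.6), $Kg(x_k)=\langle g,r_k\rangle$ with $r_k\in X$ and $\|r_k\|\le C$. The normal equations give
$$\widetilde f_n-f=-h+(K_n^*K_n+\mu)^{-1}\frac1n\sum_{k=1}^n\sigma_k\epsilon_kr_k,\qquad h=\mu(K_n^*K_n+\mu)^{-1}f.$$
The random term has mean zero, and its second moment is at most $CV^2/(n\mu^2)=CV^2n^{-1/2}$.

The bias satisfies $|K_nh|_n^2+\mu\|h\|^2=\mu\langle f,h\rangle$. Hence $\|h\|\le E$ and $|K_nh|_n\le\mu^{1/2}E$. Since $\|Kh\|_{C^1(Q)}\le CE$, it follows that
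$$\|Kh\|_{L^2(Q)}\le CE(n^{-1/8}+n^{-1/d}).$$
Moreover,
$$\|h\|^2\le\langle f,h\rangle\le E\|\Pi_Mh\|+EM^{-\beta}\|h\|.$$
Applying (1.3) to $h$, with the interior of $Q$ in place of $\omega$, we get
$$\|h\|^2\le CE^2\big(M^{CM}(n^{-1/8}+n^{-1/d})+e^{-M}+M^{-2\beta}\big).$$
The choice $M=c/\ell(n)$ with small $c$ proves the upper bound.

For the lower bound, compare the sources $0$ and $Ef_{1/n}$, with $f_{1/n}$ from Lemma 2.8. By (2.6), the Kullback–Leibler divergence between the two laws of the data (1.2) is at most $CE^2/(nV^2)$, which tends to zero. The sources are at distance at least $cE\ell(n)^\beta$. Le Cam's two-point bound [19, Theorem 2.2] completes the proof. ∎

**Proof of Remark 1.2.** By Weyl's law, $\Pi_M$ has rank at most $CM^d$. Place a larger number of disjoint translates of a fixed smooth bump, scaled to width $c/M$, in $\Omega\setminus\overline\omega$. Some nonzero linear combination $g$ of them satisfies $\Pi_Mg=0$.

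Let $f=Ag\in X$. Then $\|f\|\ge M^2\|g\|$, while scaling and interpolation give $\|f\|_\beta\le CM^{\beta+2}\|g\|\le CM^\beta\|f\|$. For the heat equation with $R\equiv1$, we have $Kf=g-e^{-TA}g$. So $\|Kf\|_{L^2(\omega)}\le e^{-TM^2}\|f\|$. Normalize $\|f\|_\beta=1$ and take $M^2=T^{-1}\log(1/\delta)$. ∎

**Proof of Remark 1.3.** By (2.6), the upper limit is at most $\alpha$. If it were smaller, (2.4) would make $H$ entire for every real $\eta\in C_c^\infty(\omega)$. By (2.8), $H$ would then vanish at infinity, so $H\equiv0$ by Liouville's theorem. Thus $\langle Kf,\eta\rangle=H(0)=0$ for all such $\eta$, which contradicts Theorem 1.1(a). ∎
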